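# UNIQUENESS OF MULTIDIMENSIONAL INDEPENDENT COMPONENT ANALYSIS FOR MIXTURES OF RANK-SEPARATED CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The uniqueness theorem of multidimensional independent component analysis (MICA) assumes that one matrix has mixed all the data. We extend it to data from $K$ unlabelled classes, each with its own mixing matrix and its own unknown square integrable sources. Suppose that the pairwise differences of the class covariances have rank above an explicit polynomial in $K$ and the tuple size, independent of the dimension. Then every representation with at most $K$ classes has the same weights. If the covariances are nonsingular, the tuples are locally irreducible and at most one tuple per class is normal, it also has the same mixing matrices up to blockwise permutation and scaling. For such sources, and in dimensions above a polynomial bound, we deduce that the whole model is identifiable for almost all mixing matrices. This answers a question of Zhu and Hunter in that range. The main tool is a dimension-free rank bound for linear relations between functions that factorize in different coordinate systems.

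## 1. INTRODUCTION

In MICA [2] one observes $X=AS$, where $S$ consists of independent tuples, and tries to recover $A$. Theis [14, Theorem 3.1] proved that $A$ is essentially unique for square integrable sources with nonsingular covariance and no normal tuple, under an admissibility condition on the blocks of the matrix.

Often the data come from several unlabelled classes, and both the matrix and the sources depend on the class. For scalar sources this is the ICA mixture model of Lee, Lewicki and Sejnowski [9]. Zhu and Hunter [16, Section 2] introduced its nonparametric version and left its identifiability open. The one-class theorem does not apply, because the law of a single class is not observed. The theory of mixtures of product laws does not apply either, because the classes factorize in different, unknown coordinates.

We prove a uniqueness theorem for this model, for tuples of any size, whose one-class case contains Theis's theorem. The classes must differ in sufficiently many directions, although the differences may be arbitrarily small. The required number of directions is polynomial in the number of classes and the tuple size. It is large, so for two or more classes the theorem concerns high-dimensional data. Section 4 treats generic mixing matrices. Section 5 shows that some separation is necessary, and that the threshold must grow at least linearly.

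## 2. MULTIDIMENSIONAL ICA WITH SEVERAL CLASSES

Fix $m,n\geq1$, put $d=mn$, and divide the coordinates of $\mathbb R^d$ into $n$ consecutive tuples of size $m$. We use the terminology of [14]. A random vector is *$m$-independent* if its tuples are mutually independent. A matrix is *$m$-admissible* if each of its $m\times m$ blocks is invertible or zero. We write $\Pi$ for the group of invertible matrices with exactly one nonzero block in each block row and block column.

A *representation* of a random vector $X$ with $K$ classes consists of weights $p_k>0$, matrices $A_k\in\mathrm{Gl}(d,\mathbb R)$ and $m$-independent vectors $S_k$ such that

$$\operatorname{law}(X)=\sum_{k=1}^K p_k\operatorname{law}(X_k),\qquad X_k=A_kS_k .$$

The sources need not be centred or have densities.

Let $\widehat X(t)=E\exp(it^\top X)$, and let $H_f$ denote the Hessian of $f$. A tuple is *locally irreducible* if there are no linear coordinates in which its characteristic function, near $0$, is a product of functions of two complementary nonempty groups of coordinates. This is automatic for $m=1$. For a tuple with an exponential moment it is, by analyticity, the usual irreducibility of [5].

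A function *depends on $R$ linear forms* if its derivative vanishes along a fixed subspace of codimension at most $R$.

## 3. INDETERMINACIES

The classes can be relabelled, and each $A_k$ can be multiplied on the right by an element of $\Pi$. A class can also be subdivided, for instance by conditioning on an event that involves only one tuple.

### 3.1 Uniqueness up to relabelling, permutation and scaling

Put

$$\rho(N)=332\,m^3N^7,\qquad R(N)=20\,m^2N\rho(N).$$

**Theorem 3.1 (Uniqueness of MICA mixtures).** *Let $(p_k,A_k,S_k)_{k\le K}$ and $(p'_l,A'_l,S'_l)_{l\le K'}$ be representations of the same square integrable vector $X$, and let $N=K+K'$. Assume that the first representation satisfies one of the following conditions.*

*(a) For all $k\ne l$, $\operatorname{rank}(\operatorname{Cov}X_k-\operatorname{Cov}X_l)>2\rho(N)$.*

*(b) $Ee^{\varepsilon|X|}<\infty$ for some $\varepsilon>0$, and no quotient $\widehat X_k/\widehat X_l$ with $k\neq l$ depends on $R(N)$ linear forms near $0$.*

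*Then the following hold.*

*(i) There is a partition of $\{1,\dots,K'\}$ into nonempty sets $I_1,\dots,I_K$ such that*

$$p_k\widehat X_k=\sum_{l\in I_k}p'_l\widehat{X'_l}\qquad(k=1,\dots,K)\tag{1}$$

*near $0$, and in case (b) everywhere. In particular $K'\ge K$.*

*(ii) Let $K'=K$, and relabel so that $I_k=\{k\}$. Then $p'_k=p_k$. Suppose also that $S_k$ has positive definite covariance and at most one normal tuple. If its tuples are locally irreducible, or if $A_k^{-1}A'_k$ is $m$-admissible, then $A'_k\in A_k\Pi$.*

No separation is assumed for the second representation. Condition (b) allows all classes to have the same mean and covariance; see Example 5.1.

For $K=K'=1$ condition (a) is empty, and the choice $A_1=A$, $A_1'=I$ gives [14, Theorem 3.1]. The one-class case goes back to Comon [3] for $m=1$. Gutch and Theis [5] settled it for square integrable vectors with irreducible tuples of arbitrary sizes. Our contribution is the case of several classes. There, Allman, Matias and Rhodes [1] identify nonparametric mixtures of product laws in known common coordinates. Kivva et al. [8] allow an unknown mixing map, but it is common to all classes, and the class laws are parametric.

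Our main step, Proposition 3.6, has two algebraic predecessors. Lovitz and Petrov [10] bound the number of factors that can vary in a minimal linear relation between product tensors. Rank bounds for depth-three identities [4, 7, 13] treat products of linear forms. We allow arbitrary $C^2$ factors and different coordinates in each term, and we do not use these results in the proof.

### 3.2 Proof

As in [14, 15], we work with Hessians of logarithms of characteristic functions. Balls are nonempty and open, and functions are complex valued. A *cubic* is a polynomial of degree at most three.

**Definition 3.2.** *An $m$-ridge function is a function $f(L^\top t)$, where $f$ is $C^2$ and $L$ is a real $d\times m$ matrix of rank $m$. A function on a ball is $m$-additive if it is a cubic plus a sum $\sum_{j=1}^n f_j(L_j^\top t)$ of $m$-ridge functions with $(L_1|\cdots|L_n)$ invertible.*

If $S$ is $m$-independent and square integrable and $A$ is invertible, then $\widehat{AS}$ has an $m$-additive logarithm on every ball where it has no zero.

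We begin with linear algebra.

**Lemma 3.3.** *Let $H_1,\dots,H_N\in\mathbb C^{d\times d}$, $g_1,\dots,g_N\in\mathbb C^d$, and let $s\ge1$ be an integer. Call $(k,l)$ distant if $\operatorname{rank}(H_k-H_l)>2N^2s$, and suppose that some pair is distant. Then there are $U,V\in\mathbb C^{d\times s}$ and $\lambda\in\mathbb C^N$ with*

$$U^\top g_k=V^\top g_k=0,\qquad U^\top H_kV=\lambda_kI_s\qquad(k=1,\dots,N),$$

*and with $\lambda_k\ne\lambda_l$ for every distant pair.*

*Proof.* Choose vectors $\xi_i,\eta_i$ successively, for $i=1,\dots,Ns$, such that

- $\xi_i^\top g_k=\eta_i^\top g_k=0$ for all $k$;
- $\xi_i^\top H_k\eta_j=0$ for $i\ne j$ and all $k$;
- $\xi_i^\top(H_k-H_l)\eta_i\ne0$ for all distant pairs.

At step $i$, the first two conditions confine each of $\xi_i,\eta_i$ to a subspace of codimension at most $Ni\le N^2s$. The bilinear form of a distant pair remains nonzero on the product of these subspaces. Finitely many nonzero polynomials have a common non-zero, so the choice is possible.

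Let $\tau_i=(\xi_i^\top H_k\eta_i)_k\in\mathbb C^N\setminus\{0\}$. Choose disjoint index sets $J_1,\dots,J_s$ in turn, each indexing a basis of the span of the $\tau_i$ not yet used. Each has at most $N$ elements, so all are nonempty.

Let $\lambda$ be one of the $\tau_i$ with $i\in J_s$. The spans decrease, so for each $a$ we can write $\lambda=\sum_{i\in J_a}\gamma_i\tau_i$. Take $\sum_{i\in J_a}\gamma_i\xi_i$ and $\sum_{i\in J_a}\eta_i$ as the $a$-th columns of $U$ and $V$. □

The next lemma starts from a familiar fact, used for example in [11]: if two polynomials are affine in each of several independent tuples, the expectation of their product involves only first and second moments. We find polynomials that have this property for all terms at once. They come from a dimension count, in the spirit of the partial derivative method [12].

**Lemma 3.4.** *Suppose $\sum_{k=1}^Ne^{u_k}=0$ on a ball. Let each $u_k$ be a cubic plus $m$-ridge functions, with at most $b$ ridge functions altogether. Let $s\ge1$ be an integer with*

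$$s^2\ge2N^2(bm^2+3Ns).\tag{2}$$

*Then for each point $t$ of the ball there is a partition of $\{1,\dots,N\}$ such that every part $I$ satisfies*

$$\sum_{k\in I}e^{u_k(t)}=0,\qquad \operatorname{rank}H_{u_k-u_l}(t)\le2N^2s\quad(k,l\in I).$$

*Proof.* Fix $t$, and put $H_k=H_{u_k}(t)$ and $g_k=\nabla u_k(t)$. If no pair is distant, take the partition with one part. Otherwise let $U,V,\lambda$ be as in Lemma 3.3. We will show that

$$\sum_k e^{u_k(t)}\lambda_k^{\,r}=0\qquad(0\le r<N).\tag{3}$$

By the Vandermonde determinant, the sum of the $e^{u_k(t)}$ over each level set of $k\mapsto\lambda_k$ then vanishes. A level set contains no distant pair, so this proves the lemma. The case $r=0$ is the hypothesis, so let $r\geq1$.

*Choice of a differential operator.* Let $T_k$ be the constant third derivative of the cubic in $u_k$. Consider the following symmetric bilinear forms on $\mathbb C^d$:

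- for each ridge matrix $L$, a basis of the forms $LCL^\top$ with $C$ symmetric;
- the forms $H_k$;
- the forms $T_k(\cdot,\cdot,v)$, where $v$ is a column of $U$ or $V$.

There are at most $bm^2+3Ns$ of them. For symmetric tensors $p,q\in\operatorname{Sym}^r\mathbb C^s$, put $P=U^{\otimes r}p$ and $Q=V^{\otimes r}q$. We require that contracting two slots of $P$ with any listed form gives zero, and likewise for $Q$.

For $r=1$ there is no condition. For $r\ge2$, each form imposes at most $\dim\operatorname{Sym}^{r-2}\mathbb C^s$ linear conditions on $p$, and

$$\frac{\dim\operatorname{Sym}^{r-2}\mathbb C^s}{\dim\operatorname{Sym}^{r}\mathbb C^s}=\frac{r(r-1)}{(s+r-1)(s+r-2)}<\frac{N^2}{s^2}.$$

By (2), the permitted $p$ form a subspace of more than half the dimension of $\operatorname{Sym}^r\mathbb C^s$. So do the permitted $q$. The standard bilinear pairing on this space is nondegenerate, so we can choose them with $\langle p,q\rangle=1$. Define a constant coefficient operator by

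$$\mathcal Df=\langle P\otimes Q,D^{2r}f\rangle .$$

*Regularity.* For smooth $u$, the tensor $e^{-u}D^{2r}e^u$ is a sum over the set partitions of the $2r$ slots. A part of size $a$ contributes the factor $D^au$.

Every part of size at least three contains two slots of $P$ or two slots of $Q$. By the first group of conditions, derivatives of order at least three of the ridge functions therefore contribute nothing to $\mathcal De^{u_k}$, at any point. So for smooth ridge functions, $\mathcal De^{u_k}$ equals $e^{u_k}$ times a fixed polynomial in $Du_k$, $D^2u_k$ and $T_k$.

In general, mollify each ridge function in its own $m$ variables. The resulting functions converge to $u_k$ locally in $C^2$. Hence the distribution $\mathcal De^{u_k}$ is a continuous function, given by the same formula. In particular $\sum_k\mathcal De^{u_k}=0$ at every point.

*Evaluation at $t$.* A part of size one contributes zero, since $U^\top g_k=V^\top g_k=0$. A factor $T_k$ contributes zero by the third group of conditions. A part of size two lying within $P$ or within $Q$ contributes zero by the second group. Only the $r!$ matchings of the slots of $P$ with those of $Q$ remain. Since $U^\top H_kV=\lambda_kI_s$, we get

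$$\mathcal De^{u_k}(t)=r!\,\lambda_k^{\,r}e^{u_k(t)}.$$

This gives (3). □

Applied directly, Lemma 3.4 gives a threshold that grows with $n$. The following lemma removes this dependence.

**Lemma 3.5.** *Let $\psi,\psi'$ be $m$-additive on a ball, and suppose that $u=\psi'-\psi$ satisfies $\operatorname{rank}H_u\le z$ there. Then on some smaller ball, $u$ is a cubic plus at most $20mz$ $m$-ridge functions.*

*Proof.* Choose linear coordinates $t=(t_1,\dots,t_n)$, $t_j\in\mathbb R^m$, in which $\psi=\sum_jf_j(t_j)$ up to a cubic. Up to a cubic, write $\psi'=\sum_ig_i$, where $g_i$ is a ridge function with matrix $L_i$. Put $\Delta_wf(t)=f(t+w)-f(t)$. Then

$$\operatorname{rank}\Delta_w\Delta_{w'}H_u(t)\le4z,\tag{4}$$

and cubics contribute nothing to this matrix.

Shrink the ball so that every fourth distributional partial derivative of every $g_i$ vanishes either identically or on no ball. Call $i$ *bad* if $\partial_\alpha\partial_\beta H_{g_i}\ne0$ for two coordinates $\alpha,\beta$ from different tuples, and fix such a pair for each bad $i$.

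A random division of the tuples into two groups separates a given pair with probability $1/2$. Fix a division that separates the pairs of at least half of the bad indices. Let $w$ be supported on the first group and $w'$ on the second.

For each of these indices, the continuous function

$$(t,w,w')\mapsto\Delta_w\Delta_{w'}H_{g_i}(t)$$

is nonzero on a dense open subset of its domain. Otherwise, differentiation in $w$ and $w'$ would show that $\partial_\alpha\partial_\beta H_{g_i}$ vanishes on a ball. Choose a point where all these functions are nonzero. Since $\Delta_w\Delta_{w'}H_\psi=0$, we have there

$$\Delta_w\Delta_{w'}H_u=\sum_i\Delta_w\Delta_{w'}H_{g_i}=\sum_iL_iC_iL_i^\top$$

for certain matrices $C_i$. This has rank $\sum_i\operatorname{rank}C_i$, because $(L_1|\cdots|L_n)$ is invertible. By (4), at most $8z$ indices are bad.

Let $g=g_i$ with $i$ not bad. Its mixed second derivatives between different tuples are affine functions. Move the origin into the ball and work on a small product neighbourhood of it. Regard $t_j$ as a vector of $\mathbb R^d$, and put $y_j=t_1+\dots+t_{j-1}$. Then

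$$g(y_j+t_j)-g(y_j)-g(t_j)+g(0)=\int_0^1\!\!\int_0^1y_j^\top H_g(ay_j+a't_j)\,t_j\,da\,da'$$

is a cubic. Summing over $j$ shows that $g(t)-\sum_jg(t_j)$ is a cubic. Therefore

$$u=\text{cubic}+\sum_{i\text{ bad}}g_i+\sum_{j=1}^nh_j(t_j)$$

with $C^2$ functions $h_j$.

Shrink again, so that each $h_j$ is a cubic either on the whole ball or on no smaller ball. Repeat the density argument with unrestricted $w,w'$. It gives a point at which $\Delta_w\Delta_{w'}H_{h_j}\neq0$ for every non-cubic $h_j$. These matrices occupy different diagonal blocks, and by (4) their sum has rank at most $4z+8mz$. So at most $8z+4z+8mz\le20mz$ ridge functions are needed. □

**Proposition 3.6 (Rank bound).** *Let $\psi_1,\dots,\psi_N$ be $m$-additive on a ball, with $\sum_ke^{\psi_k}=0$. Then there are a smaller ball and a partition of $\{1,\dots,N\}$ such that, on this ball, every part $I$ has the following properties:*

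1. *$\sum_{k\in I}e^{\psi_k}=0$;*
2. *$\operatorname{rank}H_{\psi_k-\psi_l}\le\rho(N)$ for $k,l\in I$;*
3. *the differences $\psi_k-\psi_l$, $k,l\in I$, depend on the same $R(N)$ linear forms.*

*Proof.* We use induction on $N$. The case $N=1$ cannot occur. If a proper nonempty subsum vanishes on a ball, apply the induction hypothesis to it and then to the complementary subsum. We may thus assume that no proper nonempty subsum vanishes on any ball.

Let $z$ be the least integer such that, on some ball, all $H_{\psi_k-\psi_l}$ have rank at most $z$. Work in such a ball and put $u_k=\psi_k-\psi_1$, so that $\sum_ke^{u_k}=0$. By Lemma 3.5, after shrinking, each $u_k$ is a cubic $c_k$ plus ridge functions, with $b\le20mNz$ ridge functions altogether. For $u_1=0$ we take $c_1=0$ and no ridge functions.

Suppose that $z>\rho(N)$, and let $s$ be the largest integer with $2N^2s<z$. Then $s\ge166m^3N^5$ and $z\le4N^2s$. Hence

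$$2N^2(bm^2+3Ns)\le2N^2\cdot83\,m^3N^3s\le s^2,$$

so Lemma 3.4 applies. The points at which a given partition satisfies its conclusion form a relatively closed set. Finitely many such sets cover the ball, so one of them contains a ball. By our assumption on subsums, its partition has only one part. All ranks on that ball are then at most $2N^2s<z$, which contradicts the choice of $z$. Thus $z\le\rho(N)$.

Let $W$ be the intersection of the kernels of the $L^\top$, taken over the $b$ ridge matrices. Its codimension is at most $mb\le R(N)$. For small $w\in W$,

$$\sum_ke^{u_k(t)}\exp\bigl(c_k(t+w)-c_k(t)\bigr)=0 .$$

Exponentials of distinct polynomials without constant term are linearly independent. Grouping the indices by the polynomial $w\mapsto c_k(t+w)-c_k(t)$ on $W$ therefore gives subsums that vanish at $t$. This grouping is the same for all $t$ outside a proper algebraic set, so it has only one group. Since $c_1=0$, every $c_k$, and hence every $u_k$, is constant along $W$. □

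Finally we need the one-class theorem for characteristic functions that agree only near $0$. This is the Hessian argument of [5, 14], which we include in its local form.

**Lemma 3.7.** *Let $S,S'$ be $m$-independent and square integrable, let $B\in\mathrm{Gl}(d,\mathbb R)$, and suppose that $\widehat{BS}=\widehat{S'}$ near $0$. Let $S$ have positive definite covariance and at most one normal tuple. If the tuples of $S$ are locally irreducible, or if $B^{-1}$ is $m$-admissible, then $B\in\Pi$.*

*Proof.* The covariances of $BS$ and $S'$ agree. Whitening every tuple of $S$ and $S'$ preserves the hypotheses and makes $B$ orthogonal. Let $P_j$ be the coordinate projection onto the $j$-th tuple space $V_j$, and put $Q_i=B^\top P_iB$. Near $0$, the matrix $H(t)=H_{\log\widehat S}(t)$ commutes with every $Q_i$.

Fix a non-normal tuple $j$. For small $t\in V_j$, the matrix $H(t)+I$ is supported in the $j$-th diagonal block. Let $E\subset V_j$ be the span of the ranges of the real and imaginary parts of these matrices. Every $Q_i$ preserves $E$. Also $E\ne0$, since a characteristic function that agrees with a normal one near $0$ is normal.

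Suppose that the tuple is locally irreducible. An orthogonal projection of $V_j$ commuting with all these $H(t)|_{V_j}$ makes the corresponding mixed derivatives vanish. It gives a local factorization, so it must be zero or the identity. Applied to the projection onto $E$, this yields $E=V_j$. Applied to each $Q_i|_{V_j}$, it yields $BV_j=V_i$ for some $i$.

Suppose instead that $B^{-1}=B^\top$ is admissible. The $Q_i$ preserve $E$ and sum to $I$, so some nonzero $v\in E$ lies in the range of one $Q_i$. Every block $B_{i'j}$ with $i'\neq i$ annihilates $v$ and is therefore zero. Again $BV_j=V_i$.

The normal tuple, if there is one, is determined by orthogonality. □

*Proof of Theorem 3.1.* The weights are positive, so all classes of both representations inherit the moment assumptions on $X$. Choose a ball $\Omega$ about $0$ on which all $N$ characteristic functions have positive real part. On $\Omega$, the relation

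$$\sum_kp_k\widehat X_k-\sum_lp'_l\widehat{X'_l}=0$$

has the form required in Proposition 3.6. By positivity of the real parts, every nonempty vanishing subsum contains terms of both representations.

Assume (a). At $0$, the logarithmic Hessians are the negative covariances. Shrink $\Omega$ so that no difference of two such Hessians has smaller rank anywhere in $\Omega$ than at $0$. Apply Proposition 3.6 in an arbitrary ball inside $\Omega$. By property 2, no part contains two terms of the first representation. So (1) holds on a smaller ball for some partition $I_1,\dots,I_K$, and

$$\operatorname{rank}(\operatorname{Cov}X_k-\operatorname{Cov}X'_l)\le\rho(N)\qquad(l\in I_k).$$

By (a), each $l$ satisfies this inequality for at most one $k$. The partition is thus independent of the ball. Hence (1) holds on a dense subset of $\Omega$, and by continuity on all of $\Omega$.

Assume (b). All characteristic functions are real analytic on $\mathbb R^d$. Apply Proposition 3.6 once. If a part contained two terms of the first representation, their quotient would depend on $R(N)$ linear forms on a ball. By analyticity it would do so on $\Omega$, contrary to (b). So (1) holds on a ball, and therefore everywhere. This proves (i).

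If $K'=K$, each $I_k$ has one element. Evaluating (1) at $0$ gives $p'_k=p_k$. Lemma 3.7 with $B=(A'_k)^{-1}A_k$ gives the rest of (ii). □

## 4. IDENTIFIABILITY FOR ALMOST ALL MIXING MATRICES

For generic matrices, condition (a) holds for all sources of nonsingular covariance at once. We can then also recover the source laws from second moment assumptions alone, even if they are not determined by their characteristic functions near $0$.

**Theorem 4.1.** *Let $d>4\rho(2K)+6m$. There is a Lebesgue null set of tuples $(A_1,\dots,A_K)$, depending only on $K,m,n$, outside which the following holds.*

*Let $(p_k,A_k,S_k)_{k\le K}$ be a representation of $X$. Suppose that each $S_k$ is square integrable, with positive definite covariance, locally irreducible tuples and at most one normal tuple. Then every representation of $X$ with at most $K$ classes has exactly $K$ classes. After relabelling, it satisfies*

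$$p'_k=p_k,\qquad A'_k\in A_k\Pi,\qquad\operatorname{law}(A'_kS'_k)=\operatorname{law}(A_kS_k).$$

For $m=1$, these assumptions on the sources hold in the model of Zhu and Hunter [16]. Their question therefore has a positive answer for almost all mixing matrices in the stated dimensions.

*Proof.* Write $\rho=\rho(2K)$. We claim that almost every invertible real $B$ satisfies

$$\operatorname{rank}(BMB^\top-M')>2\rho\tag{5}$$

for all complex symmetric block-diagonal $M,M'$ with $\operatorname{rank}M\ge d-m$.

Count complex dimensions. The triples $(M,M',E)$, with $E$ symmetric of rank at most $2\rho$, have dimension at most $2dm+2\rho d$. The congruence orbit of $M$ has dimension at least

$$\tfrac12d(d+1)-\tfrac12m(m+1)\ge\tfrac12d^2-dm.$$

For a fixed triple, the invertible solutions of $BMB^\top=M'+E$, if there are any, form a coset of the stabilizer of $M$. This coset has dimension at most $d^2/2+dm$. The matrices violating (5) thus form a constructible set of dimension at most $d^2/2+3dm+2\rho d<d^2$. Its real points are a null set, which proves the claim.

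Assume (5) for all $B=A_l^{-1}A_k$ with $k\ne l$. Then condition (a) holds. Theorem 3.1 gives the number of classes, the weights and the matrices. After transforming the $S'_k$ by elements of $\Pi$, we may assume $A'_k=A_k$. The characteristic functions $\varphi_{kj}$ and $\tilde\varphi_{kj}$ of the tuples of $S_k$ and $S'_k$ then agree near $0$.

Suppose that $\varphi_{kj}(v)\ne\tilde\varphi_{kj}(v)$ for some $k,j,v$. Put $y=A_k^\top t$, and let $t_0$ be the point with $y_j=v$ and $y_i=0$ for $i\ne j$. Near $t_0$,

$$F(t):=p_k\bigl(\widehat X_k-\widehat{X'_k}\bigr)(t)=p_k(\varphi_{kj}-\tilde\varphi_{kj})(y_j)\prod_{i\ne j}\varphi_{ki}(y_i).$$

So near $t_0$ the function $F$ has no zero and has an $m$-additive logarithm. Its logarithmic Hessian is $A_kM(t)A_k^\top$, where $M(t)$ is block-diagonal. The blocks with $i\neq j$ are close to negative covariances, so $\operatorname{rank}M(t)\ge d-m$.

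In this neighbourhood, choose a ball on which each $\widehat X_l$ and $\widehat{X'_l}$ with $l\ne k$ vanishes either identically or nowhere. Delete the zero terms from

$$F+\sum_{l\ne k}p_l\widehat X_l-\sum_{l\neq k}p_l\widehat{X'_l}=0$$

and apply Proposition 3.6. The part containing $F$ contains another term, whose logarithmic Hessian has the form $A_lM'(t)A_l^\top$ with $l\ne k$. Property 2 now contradicts (5). Hence $\varphi_{kj}=\tilde\varphi_{kj}$ everywhere. □

## 5. EXAMPLES

The first example gives a simple test for condition (b). The others show the limits of the theorem.

**Example 5.1 (Separation by the matrices).** Let $m=1$, and let $X$ have an exponential moment. Suppose that for all $k\ne l$, more than $R(N)$ columns of $A_k$ carry non-normal sources and are parallel to no column of $A_l$. Then (b) holds.

Indeed, suppose that $\partial_w\log(\widehat X_k/\widehat X_l)=0$ near $0$. Let $a$ be such a column, and let $f$ be the logarithm of the characteristic function of its source. Derivatives in directions that annihilate the other columns but not $a$ show that $(a^\top w)f'$ is a polynomial. By Marcinkiewicz's theorem [6], a characteristic function that is the exponential of a polynomial near $0$ is normal. Hence $a^\top w=0$, and the possible $w$ form a subspace of codimension greater than $R(N)$.

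This covers generically rotated copies of one white vector with sufficiently many independent non-normal coordinates and an exponential moment, although all covariances are then equal.

**Example 5.2 (Separation cannot be omitted).** Let $Z=(Z_1,Z_2)$ be standard normal. For every rotation $O$,

$$\operatorname{law}(Z)=\tfrac12\operatorname{law}\bigl(O(|Z_1|,Z_2)^\top\bigr)+\tfrac12\operatorname{law}\bigl(O(-|Z_1|,Z_2)^\top\bigr).$$

Each class has independent sources, only one of which is normal, and yet $O$ is arbitrary. We may append the same independent non-normal coordinates to both classes. So the model of [16], without a further condition, fails to be identifiable in every dimension $d\geq2$.

**Example 5.3 (Subdivision can change the matrices).** Let $E_1,E_2$ be independent standard exponential variables. Their minimum $M$, their distance $G$ and the index of the minimum are independent. Therefore

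$$\operatorname{law}(E_1,E_2)=\tfrac12\operatorname{law}(M,M+G)+\tfrac12\operatorname{law}(M+G,M).$$

The two mixing matrices on the right are not in $\Pi$. This is why Theorem 3.1(ii) assumes $K'=K$.

**Example 5.4 (The threshold must grow).** We adapt the classical non-identifiability of binomial mixtures. Let $K\geq2$, and let $\nu_0,\nu_1$ be centred laws on $\mathbb R^m$ with covariances $I$ and $2I$. Put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ and $\theta_i=i/(2K-1)$. The measure $\nu_\theta^{\otimes(2K-2)}$ is a polynomial of degree $2K-2$ in $\theta$, so

$$\sum_{i=0}^{2K-1}(-1)^i\binom{2K-1}{i}\nu_{\theta_i}^{\otimes(2K-2)}=0 .$$

After normalization, the even and the odd terms are two $K$-class representations of one law. Any two of the $2K$ covariances differ by a matrix of rank $m(2K-2)$, so (1) fails. Appending common tuples preserves this. Hence, for $N=2K$, the number $2\rho(N)$ in condition (a) cannot be replaced by anything smaller than $m(N-2)$.

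## 6. CONCLUSION

Uniqueness of MICA extends to finite mixtures of square integrable classes with different mixing matrices, provided that the classes differ in enough directions. The reason is Proposition 3.6. Locally, every linear relation between $N$ such factorized functions splits into relations that, after division by a common factor, involve a number of linear forms bounded in terms of $N$ and $m$ alone.

We have not optimized the bounds. For two representations with $K$ classes, the best covariance threshold lies between $m(2K-2)$ and $O(m^3K^7)$. Its true order remains open, as does generic identifiability in small dimensions.
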